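# Learning Structural Equation Models with $r$ Arbitrary Latent Confounders up to $O(r)$ Directed Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery asks which observed variables are direct causes of which others. When latent confounders are present, existing guarantees for recovering the directed graph of a Gaussian model restrict how the confounders act, typically through an incoherence condition. This paper determines what can be learned without any such restriction. We study linear Gaussian structural equation models with $p$ observed variables, nearly equal noise variances, and $r$ latent confounders with arbitrary loadings. For well-conditioned models of depth $h$ with edge weights bounded away from zero, we give a polynomial-time algorithm that uses $O((r+1)h^2\log p)$ samples and finds the exact parent set of every node outside $O(r)$ directed paths. It therefore makes $O(rh)$ edge errors, regardless of $p$. Both error bounds are optimal, even with infinite data. The tolerated spread of the noise variances has the optimal order $1/h$, and the sample size must grow with $h$. For generic edge weights, the ambiguity drops from $O(r)$ paths to $O(r)$ nodes.

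## 1 Introduction

A linear structural equation model (SEM) with equal noise variances determines its directed acyclic graph (DAG) [2, 3]. When the graph is sparse, logarithmically many samples suffice to learn it [4, 5, 6]. These results assume that every common cause is observed. In applications some are hidden, and little is known about them. One may act on two variables, another weakly on thousands, and a third may dominate the whole data set.

Our goal is to find how much of the graph can be recovered when only the *number* of confounders is bounded. The closest work is that of Yu and Honorio [1]. They split the precision matrix into a sparse and a low-rank part, following [7], and then remove terminal nodes as in [4]. Their guarantee needs an incoherence assumption and $n\gtrsim\max\{s\log p,\,rp\}$ samples, where $s$ is the sparsity. Frot, Nandy and Maathuis [8] recover a Markov equivalence class under incoherence, and the spectral methods of [9, 10] need widespread confounding. These results give no guarantee once a single confounder violates their conditions. Nor is it clear that the damage stays small, because one wrong step of a sequential method can cause many later ones.

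Other work has a different target or model. Fast causal inference [11] allows arbitrary confounders, but assumes faithfulness and returns a partial ancestral graph, which one widespread confounder can make uninformative. Asiaee et al. [12] identify an algebraic equivalence class under generic bow-free confounding. Methods based on higher cumulants [13] need non-Gaussian noise. To our knowledge, no earlier result bounds the number of wrong edges in a Gaussian model with unrestricted loadings.

**Contributions.** We assume neither incoherence nor faithfulness, and we put no bound on the strength of the confounders.

- We give a polynomial-time algorithm that, from $O((r+1)h^2\log p)$ samples, errs only on nodes covered by $O(r)$ directed paths (Theorem 3.6). This is the main result. It rests on a conservation law that prevents ordering errors from multiplying (Proposition 3.1).
- We show that every method errs on $\Omega(r)$ paths and $\Omega(rh)$ nodes in the worst case. If the noise variances may differ by a factor $e^\eta$ with $1/h\ll\eta\le1$, one confounder can corrupt $e^{\Omega(\eta h)}$ paths. Confining the errors to $O(r)$ paths takes $\Omega(h)$ samples (Theorem 4.1).
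- For equal variances and almost all edge weights, two indistinguishable models differ at only $O(r)$ nodes, even if the confounders are chosen after the weights (Theorem 3.8).

## 2 Preliminaries

This section fixes the notation, describes the model, and introduces the residual variances used by the algorithms.

### 2.1 Notations

Let $[p]=\{1,\dots,p\}$ with $p\ge2$. For a matrix $E$, we write $E_i$ for row $i$ and $E_{UV}$ for a submatrix, and $E_{UU}^{-1}$ means $(E_{UU})^{-1}$. The entrywise $\ell_1$, spectral, Frobenius and nuclear norms are $\|E\|_1$, $\|E\|_2$, $\|E\|_F$ and $\|E\|_*$.

The map $\mathrm{clip}_t$ truncates every entry to $[-t,t]$, and
$$|E|_t=\|E-\mathrm{clip}_t(E)\|_1=\sum_{i,j}(|E_{ij}|-t)_+ .$$
This quantity is convex in $E$ and satisfies $|E+E'|_{t+t'}\le|E|_t+|E'|_{t'}$.

Let $\mathcal P_M$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$. The map $\Pi_M$ truncates the eigenvalues of a symmetric matrix to that interval.

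In a DAG $G$, the parents of node $i$ form the set $\mathrm{pa}(i)$. The *depth* is the largest number of nodes on a directed path. An *antichain* is a set of nodes none of which is an ancestor of another. For $W\subseteq[p]$, let $w(W)$ be the smallest number of directed paths of $G$ that cover $W$. By Dilworth's theorem [14], $w(W)$ is the size of the largest antichain in $W$. If the depth is at most $h$, then $|W|\le h\,w(W)$.

### 2.2 A Linear SEM with Unrestricted Latent Confounders

We observe $n$ independent copies of $x\in\mathbb R^p$, where
$$x=Bx+\Lambda z+\xi,\qquad z\sim N(0,I_r),\qquad \xi\sim N\big(0,\mathrm{Diag}(\sigma_1^2,\dots,\sigma_p^2)\big).$$
Here $z$ and $\xi$ are independent, and $B_{ij}\neq0$ exactly when $j\to i$ is an edge of a DAG $G$. The loading matrix $\Lambda\in\mathbb R^{p\times r}$ is arbitrary. Edges among the confounders, which [1] allows, are absorbed into $\Lambda$.

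Put $A=I-B$ and $\Gamma=A^{-1}\Lambda$. The confounder-free precision matrix, its inverse and the observed covariance are
$$S=\sum_i\sigma_i^{-2}A_i^\top A_i,\qquad \Sigma^0=S^{-1},\qquad \Sigma=\Sigma^0+\Gamma\Gamma^\top .$$
Hence $\Sigma^{-1}=S+L$, where $0\preceq -L\preceq S$ and $L$ has rank at most $r$.

**Assumption 2.1.** For constants $M\ge2$ and $\beta\in(0,1]$, we have $S\in\mathcal P_M$, and $|B_{ij}|\ge\beta$ on every edge.

This assumption does not involve $\Lambda$, so $\Sigma$ may be arbitrarily ill-conditioned. Let $\mathcal M(r,h,\eta)$ be the class of models that satisfy Assumption 2.1 and have at most $r$ confounders, depth at most $h$, and $\sigma_i^2/\sigma_j^2\le e^\eta$ for all $i,j$. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $M$ and $\beta$. The values of $c$ and $C$ may change from line to line.

Every conditional variance of a coordinate under a covariance in $\mathcal P_M$ lies in $[1/M,M]$. Hence so do the $\sigma_i^2$ and the singular values of $A$. It follows that all in-degrees and out-degrees are at most $d=\lceil M^2/\beta^2\rceil$, and each row of $S$ has at most $D=(d+1)^2$ nonzero entries. Also $\|L\|_*\le rM$.

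### 2.3 Orderings and Residual Variances

Let $\Theta$ be a positive definite covariance matrix and $\pi$ an ordering of $[p]$. Regress each variable on its predecessors in $\pi$. Let $B^\pi(\Theta)$ be the matrix of coefficients and $y^\pi(\Theta)\in\mathbb R^p$ the vector of log residual variances. For every initial segment $U$ of $\pi$,
$$\sum_{i\in U}y_i^\pi(\Theta)=\log\det\Theta_{UU}.\tag{1}$$
If all $\sigma_i$ equal $\sigma$ and $\tau$ is a topological ordering of $G$, then $B^\tau(\Sigma^0)=B$ and $y^\tau(\Sigma^0)=(\log\sigma^2)\mathbf 1$. Without confounders, comparing residual variances across orderings is a known route to identifiability [3, 5, 15].

## 3 Main Results

We first show how to order the variables when $S$ is known up to a perturbation of small nuclear norm. We then estimate $S$ from few samples, and combine the two steps into the main algorithm. The section ends with generic edge weights. All proofs are in Appendix B.

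### 3.1 Ordering the Variables from a Perturbed Precision Matrix

A node placed before its parents tends to have too large a residual variance, and a node placed after its descendants too small a one. The two effects can cancel at every interior node of a reversed path. However, they must balance on every set that is closed under taking parents. This limits the error on each antichain.

**Proposition 3.1 (Conservation law).** *Suppose that all $\sigma_i$ equal $\sigma$ and $S\in\mathcal P_M$. For any orderings $\pi_1,\dots,\pi_T$ and any antichain $\mathcal A$,*
$$\frac1T\sum_{t}\sum_{i\in\mathcal A}\|B^{\pi_t}_i(\Sigma^0)-B_i\|_2^2\le6M^2\Big\|\frac1T\sum_t y^{\pi_t}(\Sigma^0)-(\log\sigma^2)\mathbf 1\Big\|_1 .$$

On the right, the average is inside the norm. It is therefore enough to find orderings whose log residual variances are nearly equal *on average*, which is a convex problem.

> **Algorithm 1:** $\mathrm{Sort}(H,M,T)$
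> 1. Set $\Theta=\Pi_M(H)^{-1}$ and $q=0\in\mathbb R^p$.
> 2. For $t=1,\dots,T$: let $\pi_t$ list the nodes by increasing $q_i$, and set $q\leftarrow q+y^{\pi_t}(\Theta)$.
> 3. Return $\bar B=\frac1T\sum_tB^{\pi_t}(\Theta)$.

This is the conditional gradient method for the minimum-norm base of the submodular function $U\mapsto\log\det\Theta_{UU}$ [16], with Edmonds' greedy rule [17] as its linear step. We give a self-contained analysis.

**Theorem 3.2 (Deterministic bound on every antichain).** *Suppose that all $\sigma_i$ are equal and $S\in\mathcal P_M$. For every symmetric $H$ and every antichain $\mathcal A$, the output of Algorithm 1 satisfies*
$$\sum_{i\in\mathcal A}\|\bar B_i-B_i\|_2^2\le C_M\big(\|H-S\|_*+p/\sqrt T\big),$$
*where $C_M$ depends only on $M$.*

**Remark 3.3.** Theorem 3.2 needs neither sparsity nor a minimum edge weight. Take $H=\Sigma^{-1}$, $T=p^2$ and $r\ge1$. A DAG of depth $h$ is a union of $h$ antichains, so $\|\bar B-B\|_F^2=O(rh)$, even for dense graphs. The pair of models in the proof of Theorem 4.1(i) shows that this rate is optimal.

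### 3.2 Estimating the Confounder-Free Precision Matrix without Incoherence

Without incoherence, $S$ is not identifiable. We show that it can still be estimated entrywise, apart from errors of total size $O(r)$. We assume $p>2r$, since otherwise the zero matrix and the empty graph meet the guarantees below.

Split the sample into two halves with sample covariances $\widehat\Sigma$ and $\widehat\Sigma'$. Let $\hat v(j\mid U)$ be the residual variance of $x_j$ given $x_U$ under $\widehat\Sigma$.

> **Algorithm 2:** estimating $S$ at accuracy $\epsilon$
> 1. Build a set $U_0$ of $2r$ nodes by repeatedly adding the $j$ with the largest $\hat v(j\mid U_0)$. Then exchange one node at a time, as long as an exchange more than doubles $\det\widehat\Sigma_{U_0U_0}$.
> 2. Let $k=\lceil(r+1)/\epsilon\rceil$. For each $i\notin U_0$, start from $U=U_0$ and add the node $j\notin U\cup\{i\}$ that minimizes $\hat v(i\mid U\cup\{j\})$. Do this $k$ times, or until no node is left, and set $U_i=U\cup\{i\}$. For $i\in U_0$, set $U_i=\{i\}$.
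> 3. For all $i,j$, let $\widehat\Omega_{ij}$ be the $(i,j)$ entry of $(\widehat\Sigma'_{UU})^{-1}$, where $U=U_i\cup U_j$.
> 4. Let $\omega_{ij}=(|\widehat\Omega_{ij}|-C_0\epsilon)_+$. Choose $J\subseteq[p]^2$, with at most $D$ positions in each row and column, to maximize $\sum_J\omega_{ij}$.
> 5. Let $H^J$ equal $\widehat\Omega$ on $J$ and zero elsewhere. Return $H=(H^J+(H^J)^\top)/2$.

**Theorem 3.4 (High-probability bound for $S$).** *There are $c$, $C$ and $C_0\ge1$ with the following property. Suppose that Assumption 2.1 holds, $0<\epsilon\le c$ and $n\ge C(r+1)\epsilon^{-2}\log p$. With probability at least $1-p^{-2}$, Algorithm 2 returns a symmetric $H$ with at most $2D$ nonzero entries per row and*
$$|H-S|_{2C_0\epsilon}\le Cr .$$

The proof uses the exchange argument of optimal design [18] and the analysis of greedy approximation in [19]. Adapting the features to a few outlying eigenvalues appears in [20], and reading precision entries from $2\times2$ blocks appears in [21].

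### 3.3 Algorithm and Guarantees for the Directed Graph

One call to Algorithm 1 is not enough, because the sampling noise in $H$ can have nuclear norm of order $\epsilon p$. We remove this noise by moving $H$, within its error bars, toward the precision matrix of the current fit. Noise then survives only near nodes that are still wrong, and the bound on the number of wrong paths contracts in each round.

> **Algorithm 3:** learning the graph from $H$ at accuracy $\delta$
> 1. Set $\check\Sigma=\Pi_M(H)^{-1}$, $\hat\sigma^2=(\det\check\Sigma)^{1/p}$, $\lambda=C_1\delta$ and $T=\lceil(8C_2p)^2\rceil$. Set $\widehat B=0$ and all $P_i=\varnothing$.
> 2. Repeat $\lceil\log_2(4p)\rceil$ times:
>    - Set $H'=H+\mathrm{clip}_\lambda\big(\hat\sigma^{-2}(I-\widehat B)^\top(I-\widehat B)-H\big)$.
>    - Set $\bar B=\mathrm{Sort}(H',4M^3,T)$.
>    - Set $P_i=\{j:|\bar B_{ij}|>\beta/2\}$, and replace it by $\varnothing$ if $|P_i|>d$.
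>    - Let $\widehat B_i$ hold the coefficients of the regression of $i$ on $P_i$ under $\check\Sigma$.
> 3. Return the parent sets $P_i$ and the weights $\widehat B$.

For any estimator of the parent sets, let $W=\{i:P_i\ne\mathrm{pa}(i)\}$ be the set of wrong nodes. The estimated graph is not forced to be acyclic, but each of its cycles must meet $W$.

**Theorem 3.5 (Deterministic recovery guarantee).** *There are $c,C,C_1,C_2$ with the following property. Consider a model in $\mathcal M(r,h,\eta)$ and let $\eta\le\delta\le c/h$. Let $H$ be symmetric, with at most $2D$ nonzero entries per row and $|H-S|_\delta\le\rho$. Then the output of Algorithm 3 satisfies*
$$w(W)\le C\rho\qquad\text{and}\qquad\sum_{i\notin W}\big(\|\widehat B_i-B_i\|_2-C\delta\big)_+\le C\rho .$$

Running Algorithm 2 and then Algorithm 3 with $\delta=2C_0\epsilon$ gives the main result.

**Theorem 3.6 (High-probability recovery up to $O(r)$ paths).** *There are $c,C$ with the following property. Consider any model in $\mathcal M(r,h,\eta)$, and let $\epsilon>0$ satisfy*
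$$\eta\le\epsilon\le c/h,\qquad n\ge C(r+1)\epsilon^{-2}\log p .$$
*With probability at least $1-p^{-2}$, there are at most $Cr$ directed paths of $G$ outside which every parent set is recovered exactly. In particular, at most $Crh$ edges are wrong. Moreover,*
$$\sum_{i\notin W}\big(\|\widehat B_i-B_i\|_2-C\epsilon\big)_+\le Cr .$$
*The number of operations is polynomial in $n$ and $p$, with an absolute exponent.*

The choice $\epsilon=c/h$ gives $n=O((r+1)h^2\log p)$.

**Remark 3.7.** Exact recovery under incoherence is a special case. Take $U_i=[p]$ in Algorithm 2 and $n\ge C(p/\epsilon+\epsilon^{-2}\log p)$. Steps 4 and 5 of Appendix B.3 then apply with $v_i=(|L_{ii}|-\epsilon)_+$. Hence $w(W)\le C\sum_i(|L_{ii}|-\epsilon)_+$, and $W$ is empty when $\max_i|L_{ii}|\le\epsilon$.

We do not use the Fisher incoherence assumption as printed in [1]. It bounds by $\kappa/400$ each of four blocks that sum to the Fisher matrix, whereas the restricted eigenvalue assumption there requires that matrix to have norm at least $\kappa$.

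### 3.4 Identifiability for Generic Edge Weights

Reversing a long path requires a coincidence among the weights at each of its nodes. A few confounders cannot create many such coincidences.

**Theorem 3.8 (Generic identifiability up to $O(r)$ nodes).** *For every DAG $G$ there is a Lebesgue-null set of edge weights with the following property. Let $r\ge1$, and let two models in $\mathcal M(r,p,0)$ have the same observed distribution. If the first has graph $G$ and weights outside the null set, then the two graphs have different parent sets at no more than $Cr$ nodes.*

Neither loading matrix needs to be generic, and the second model may be chosen freely within the class.

## 4 Lower Bounds

This section shows that the error bounds and the variance condition of Theorem 3.6 have the right order, and that its sample size must depend on the depth. Part (i) uses the classical reversibility of stationary Gaussian sequences [22]. Parts (ii) and (iii) use a network in which a reversed path branches repeatedly.

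**Theorem 4.1 (Limits of recovery).** *Let $M=4$ and $\beta=1/100$, and fix any estimator of the parent sets.*

*(i) Let $r\ge1$, $h\ge2$ and $p\ge rh$. For every $n$, some model in $\mathcal M(r,h,0)$ gives $|W|\ge rh/2$, and hence $w(W)\ge r/2$, with probability at least $1/2$.*

*In (ii) and (iii), let $m,\ell\ge1$ be integers with $h\ge7m\ell$ and $p\ge9\ell2^m$.*

*(ii) For every $n$, some model in $\mathcal M(1,h,1/\ell)$ gives $w(W)\ge2^{m-1}$ with probability at least $1/2$.*

*(iii) If $n\le\ell/2^m$, some model in $\mathcal M(1,h,0)$ gives $w(W)\ge2^{m-1}$ with probability at least $1/3$.*

Fix $m$ so large that $2^{m-1}$ exceeds a proposed constant $C$. Parts (ii) and (iii) show that, for large $p$, a guarantee $w(W)\le Cr$ requires $\eta=O(1/h)$ and $n=\Omega(h)$, already for $r=1$.

**Remark 4.2.** The identifiability condition of [1, 4] asks that $\sigma_i^{-2}<\sigma_j^{-2}+\sum_lB_{lj}^2\sigma_l^{-2}$ for terminal $i$ and non-terminal $j$, within every initial segment of a topological ordering. For $\ell=200$, both models constructed for (ii) satisfy it: the left side is below $1.00006$ and the right side is at least $1.0001$. Without padding, these models have one confounder, depth $O(\log p)$, the same observed distribution, and different parent sets at *every* node. So that condition cannot replace near-equality of the variances in Theorem 3.6.

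## 5 Concluding Remarks

With nearly equal noise variances, the worst-case cost of $r$ unrestricted confounders is $\Theta(r)$ directed paths, and the rest of the graph can be learned efficiently. Several questions remain. The dependence of the sample size on the depth lies between $h$ and $h^2$, and we have not optimized the dependence on $M$ and $\beta$. Theorem 3.8 concerns identifiability only, and we do not know a polynomial-time method that attains its bound. It would also be useful to extend the finite-sample analysis beyond Gaussian noise.

## References

[1] W. Yu and J. Honorio. Provable guarantees and efficient learning of structural equation models with latent confounders. arXiv:2609.18535, 2026.

[2] J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

[3] P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR*, 2014.

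[4] A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

[5] W. Chen, M. Drton and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

[6] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

[7] V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 2012.

[8] B. Frot, P. Nandy and M. Maathuis. Robust causal structure learning with some hidden variables. *JRSS B*, 2019.

[9] R. Shah, B. Frot, G.-A. Thanei and N. Meinshausen. RSVP-graphs: fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076, 2018.

[10] R. Agrawal, C. Squires, N. Prasad and C. Uhler. The DeCAMFounder: nonlinear causal discovery in the presence of hidden variables. *JRSS B*, 2023.

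[11] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[12] A. Asiaee, S. Pal, J. O'Quinn and J. P. Long. Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959, 2026.

[13] D. Schkoda, E. Robeva and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

[14] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 1950.

[15] A. Dallakyan and Y. Ni. Generalized criterion for identifiability of additive noise models using majorization. arXiv:2404.05148, 2024.

[16] F. Bach. Learning with submodular functions: a convex optimization perspective. *Foundations and Trends in Machine Learning*, 2013.

[17] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

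[18] V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[19] A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. *Annals of Statistics*, 2008.

[20] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. *NeurIPS*, 2023.

[21] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 2015.

[22] G. Weiss. Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 1975.

[23] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[26] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 2009.

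## Appendix A. Perturbation of Covariance and Precision Matrices

We use four standard facts.

- **(F1)** [23] For symmetric $X,Y$ with ordered eigenvalues, $\sum_j|\lambda_j(X)-\lambda_j(Y)|\le\|X-Y\|_*$. For all square matrices, $\sum_i|X_{ii}|\le\|X\|_*\le\|X\|_1$, and the entrywise product satisfies $\|X\circ Y\|_2\le\|X\|_2\|Y\|_2$.
- **(F2)** [24] If $m\ge q+t$, the sample covariance of $m$ independent $N(0,I_q)$ vectors is within $C\sqrt{(q+t)/m}$ of $I$ in spectral norm, with probability at least $1-2e^{-t}$. Also $\chi^2_q\le C(q+t)$ with probability at least $1-e^{-t}$.
- **(F3)** [25] Let $X$ be a $q\times q$ Wishart matrix with scale $\Theta$ and $m\ge q$ degrees of freedom. Then $((X^{-1})_{VV})^{-1}$ is Wishart with scale $((\Theta^{-1})_{VV})^{-1}$ and $m-q+|V|$ degrees of freedom.
- **(F4)** [26] Choosing $q$ vectors greedily by largest residual norm gives a Gram determinant within a factor $(q!)^2$ of the largest one.

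**Lemma A.1.** *For $\Theta,\Theta'\in\mathcal P_M$ and every ordering $\pi$,*
$$\|y^\pi(\Theta')-y^\pi(\Theta)\|_1\le M\|\Theta'-\Theta\|_*,\qquad\|B^\pi(\Theta')-B^\pi(\Theta)\|_F^2\le M^5\|\Theta'-\Theta\|_* .$$

*Proof.* Let $E=\Theta'-\Theta$ and differentiate along $\Theta_s=\Theta+sE\in\mathcal P_M$. Put $V=\mathrm{Diag}(e^{y^\pi})$ and $R=V^{-1/2}(I-B^\pi)$. Then $R$ is triangular in the ordering $\pi$, $R\Theta_sR^\top=I$, and $\|R\|_2^2\le M$. The triangular matrix $X=\dot RR^{-1}$ satisfies $X+X^\top=-RER^\top$ and $X_{ii}=-\dot y_i^\pi/2$. Hence
$$\dot y_i^\pi=(RER^\top)_{ii},\qquad\dot B^\pi=-V^{1/2}X^{\rm off}R,\tag{2}$$
where $X^{\rm off}$ is the off-diagonal part of $X$. So $\|\dot y^\pi\|_1\le M\|E\|_*$ and $\|\dot B^\pi\|_F\le M^2\|E\|_F$. Integrate, and use $\|E\|_F^2\le M\|E\|_*$. ∎

Say that a matrix has *type* $(a,b)$ if it equals $E_1+E_2$ with $\|E_1\|_2\le a$ and $\|E_2\|_*\le b$. For a symmetric matrix, both parts can be taken symmetric.

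**Lemma A.2.** *If $S\in\mathcal P_M$, $H$ is symmetric and $H-S$ has type $(a,b)$, then $\Pi_M(H)^{-1}-S^{-1}$ has type $(2M^2a,2M^2b)$.*

*Proof.* The eigenvalues of $S+E_1$ are within $a$ of $[1/M,M]$. By (F1), the distances of the eigenvalues of $H$ from that interval exceed $a$ by a total of at most $b$. So $\Pi_M(H)-H$ has type $(a,b)$, and $\Pi_M(H)-S$ has type $(2a,2b)$. Now use $\Pi_M(H)^{-1}-S^{-1}=\Pi_M(H)^{-1}(S-\Pi_M(H))S^{-1}$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

Let $x\sim N(0,\Sigma^0)$, so that $x=Bx+\xi$. Let $\Delta$ be the $\ell_1$ norm in the statement, and let $U$ consist of $\mathcal A$ and all its ancestors.

Fix an ordering $\pi$. For $i\in U$, let $e_i$ be the residual of $x_i$ on all its predecessors, and $e_i'$ the residual on its predecessors in $U$. Define
$$a_i=\log\frac{\operatorname{Var}e_i'}{\sigma^2},\qquad b_i=\log\frac{\operatorname{Var}e_i'}{\operatorname{Var}e_i}\ge0 .$$
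Then $a_i-b_i=y_i^\pi(\Sigma^0)-\log\sigma^2$. Since $U$ is closed under taking parents, $\det\Sigma^0_{UU}=\sigma^{2|U|}$. Equation (1), applied to $x_U$, gives $\sum_Ua_i=0$.

Write bars for averages over $\pi_1,\dots,\pi_T$. Then
$$\sum_{U}\bar b_i=-\sum_U(\bar a_i-\bar b_i)\le\Delta,\qquad\text{so}\qquad\sum_{\mathcal A}(\bar a_i+\bar b_i)=\sum_{\mathcal A}\big(2\bar b_i+(\bar a_i-\bar b_i)\big)\le3\Delta .$$

Now let $i\in\mathcal A$. No other node of $U$ is a descendant of $i$, because $\mathcal A$ is an antichain. Thus $\xi_i$ is independent of $x_{U\setminus\{i\}}$, while $e_i'-\xi_i$ is a linear function of that vector. It follows that $a_i\ge0$ and
$$\operatorname{Var}(e_i'-\xi_i)=(1-e^{-a_i})\operatorname{Var}e_i'\le Ma_i .$$
Likewise $e_i$ is orthogonal to $e_i'-e_i$, so $\operatorname{Var}(e_i'-e_i)\le Mb_i$. Since $e_i-\xi_i=(B_i-B_i^\pi(\Sigma^0))x$,
$$\|B_i^\pi(\Sigma^0)-B_i\|_2^2\le M\operatorname{Var}(e_i-\xi_i)\le2M^2(a_i+b_i).$$
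Sum over $\mathcal A$ and average over the orderings. ∎

### B.2 Proof of Theorem 3.2

Let $\tau$ be a topological ordering, $s=\log\sigma^2$ and $\Delta=\|\Theta-\Sigma^0\|_*$. Lemma A.2 gives $\Delta\le2M^2\|H-S\|_*$. Write $y^\pi=y^\pi(\Theta)$. Lemma A.1 gives $\|y^\tau-s\mathbf 1\|_1\le M\Delta$.

Let $U$ be an initial segment of an ordering $\pi$. Expand $\log\det\Theta_{UU}$ in the order that $\tau$ induces on $U$. Conditioning on more variables lowers variances, so (1) gives $\sum_Uy_i^\pi\ge\sum_Uy_i^\tau$, with equality for $U=[p]$. Summation by parts yields
$$\langle g,y^\pi\rangle\le\langle g,y^\tau\rangle\quad\text{whenever $g$ is nondecreasing along $\pi$.}\tag{3}$$

Let $u^t=\sum_{t'\le t}(y^{\pi_{t'}}-s\mathbf 1)$ and $\Phi(u)=\sum_i\sqrt{u_i^2+T}$. The gradient of $\Phi$ at $u^{t-1}$ has entries in $[-1,1]$ and is nondecreasing along $\pi_t$. The Hessian is at most $T^{-1/2}I$, and $|y_i^{\pi_t}-s|\le2\log M$. Taylor's theorem and (3) give
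$$\Phi(u^t)\le\Phi(u^{t-1})+M\Delta+2p(\log M)^2/\sqrt T .$$
Since $\Phi(0)=p\sqrt T$ and $\|u\|_1\le\Phi(u)$,
$$\|u^T/T\|_1\le M\Delta+\big(1+2(\log M)^2\big)p/\sqrt T .$$

By Lemma A.1, replacing $\Theta$ by $\Sigma^0$ in every $y^{\pi_t}$ changes the left side by at most $M\Delta$. Proposition 3.1 therefore bounds the average squared error of the matrices $B^{\pi_t}(\Sigma^0)$ on $\mathcal A$. Finally, $\|B^{\pi_t}(\Theta)-B^{\pi_t}(\Sigma^0)\|_F^2\le M^5\Delta$ for every $t$. The triangle inequality and Jensen's inequality finish the proof. ∎

### B.3 Proof of Theorem 3.4

Take $\epsilon\le1/(8M^2)$. Let $m_i=\mathbb E[x_i\mid x_{-i},z]$ and $\zeta_i=x_i-m_i$. The variable $\zeta_i$ is independent of $(x_{-i},z)$ and has variance $1/S_{ii}$. For $U\ni i$, let $e_i(U)$ be the least value of $\mathbb E(f-m_i)^2$ over linear functions $f$ of $x_{U\setminus\{i\}}$. Then $\operatorname{Var}(x_i\mid x_{U\setminus\{i\}})=1/S_{ii}+e_i(U)$, so
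$$\phi_i(U):=S_{ii}-(\Sigma_{UU}^{-1})_{ii}=\frac{S_{ii}^2\,e_i(U)}{1+S_{ii}\,e_i(U)} .$$
Thus $\phi_i$ decreases as $U$ grows, and $\phi_i\le\min\{M,M^2e_i\}$. If $\phi_i\le1/(2M)$, then $e_i\le2M^2\phi_i$.

**Step 1: a small set of proxies exists.** Let $g_i$ be row $i$ of $S\Gamma$. Choose a set $Y$ of size $\min\{k,p\}$ to maximize $\det Q$, where
$$Q=I+M^{-1}\sum_{j\in Y}g_j^\top g_j .$$
Put $\mu_i=M^{-1}g_iQ^{-1}g_i^\top$. Then $\sum_Y\mu_j=\operatorname{tr}(I-Q^{-1})\le r$.

If $Y\ne[p]$, some $l\in Y$ has $\mu_l\le r/k\le\epsilon$. Exchanging $l$ for $i\notin Y$ multiplies $\det Q$ by at least $(1-\mu_l)(1+\mu_i)$, so $\mu_i\le2\epsilon$. Let $u_i=\mu_i$ on $Y$ and $u_i=0$ elsewhere. Then $\mu_i\le2\epsilon+u_i$ for all $i$, and $\sum_iu_i\le r$.

Let $U_i^*$ be the union of the supports of the rows $S_j$ with $j\in Y\cup\{i\}$. Its size is at most $K=D(k+1)$. Row $i$ of the precision matrix of $(x,z)$ is $(S_i,-g_i)$. Marginalizing the variables outside $U_i^*$ leaves that row unchanged, because it vanishes on them. Marginalizing $z$ as well gives
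$$\phi_i(U_i^*)=g_i\operatorname{Cov}(z\mid x_{U_i^*})g_i^\top .$$
The vector $(Sx)_Y$ is a function of $x_{U_i^*}$. It equals $(g_jz)_{j\in Y}$ plus independent noise with covariance $S_{YY}\preceq MI$. Hence $\operatorname{Cov}(z\mid x_{U_i^*})\preceq Q^{-1}$ and $\phi_i(U_i^*)\le M(2\epsilon+u_i)$.

Call $i$ *regular* if $i\notin U_0$ and $u_i\le1/(4M^2)$. At most $Cr$ nodes are not regular. Every regular node satisfies
$$e_i(U_i^*)\le C(\epsilon+u_i).\tag{4}$$

**Step 2: concentration and the set $U_0$.** Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product on the first half of the sample. With probability at least $1-p^{-2}/2$, the following holds for all $i$, all $U\subseteq[p]\setminus\{i\}$ with $|U|\le K$, and all $f$ in the span of $x_U$ and $m_i$:
$$\tfrac12\mathbb Ef^2\le\|f\|_n^2\le2\,\mathbb Ef^2,\qquad|\langle\zeta_i,f\rangle_n|\le\sqrt\epsilon\,\|f\|_n .\tag{5}$$
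Indeed, there are at most $p(p+1)^K$ such spaces, each of dimension at most $K+1$, and $n\ge CK\epsilon^{-1}\log p$. The first claim follows from (F2) and a union bound. For the second, condition on the samples of $(x_{-i},z)$. The squared Euclidean length of the projection of the sample vector of $\zeta_i$ on the space is then stochastically at most $M\chi^2_{K+1}$, and (F2) applies again.

We claim that
$$\hat v(j\mid U_0)\le8M\qquad\text{for all }j\notin U_0.\tag{6}$$
For $r=0$ this follows from (5). Otherwise $\Sigma_{U_0U_0}$ has at least $r$ eigenvalues at most $M$, so (5) gives $\operatorname{tr}\widehat\Sigma_{U_0U_0}^{-1}\ge r/(2M)$. Hence some $l\in U_0$ has $\hat v(l\mid U_0\setminus\{l\})\le4M$. The stopping rule gives $\hat v(j\mid U_0\setminus\{l\})\le2\hat v(l\mid U_0\setminus\{l\})$, which proves (6).

**Step 3: forward selection.** Fix a regular $i$. Let $f^*=\sum_j\theta_jx_j$ attain $e^*=e_i(U_i^*)$. The coefficients of $x$ in $m_i$ are $\theta_j^0=-S_{ij}/S_{ii}$ for $j\ne i$. Conditioning on $z$ shows that $\|\theta-\theta^0\|_2^2\le Me^*$. Both vectors are supported on $U_i^*$, and $\|\theta^0\|_1\le C$. Therefore
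$$\|\theta\|_1^2\le C(1+ke^*).$$

Let $\varrho$ be the empirical residual after $t$ additions, and put $\gamma_t=\|\varrho\|_n^2-\|x_i-f^*\|_n^2$. Then
$$\|\varrho\|_n^2=\langle\varrho,x_i\rangle_n\le\tfrac12\|\varrho\|_n^2+\tfrac12\|x_i-f^*\|_n^2+\|\theta\|_1\max_{j\ne i}|\langle\varrho,x_j\rangle_n| .$$
If $\gamma_t>0$, some unselected $j\ne i$ therefore has $|\langle\varrho,x_j\rangle_n|\ge\gamma_t/(2\|\theta\|_1)$. By (6),
$$\gamma_{t+1}\le\gamma_t-\frac{\gamma_t^2}{32M\|\theta\|_1^2}.$$
So $1/\gamma_t$ grows by at least $1/(32M\|\theta\|_1^2)$ per step while $\gamma_t$ stays positive. If the nodes run out, then $\gamma_t\le0$. In both cases, the final value $\gamma$ satisfies
$$\gamma\le32M\|\theta\|_1^2/k\le C(\epsilon+e^*).$$

Let $\hat f$ be the final fit, which uses at most $2r+k\le K$ variables. Substituting $x_i=m_i+\zeta_i$ gives
$$\|\hat f-m_i\|_n^2=\|f^*-m_i\|_n^2+2\langle\zeta_i,\hat f-m_i\rangle_n-2\langle\zeta_i,f^*-m_i\rangle_n+\gamma .$$
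By (5), $2|\langle\zeta_i,f-m_i\rangle_n|\le\frac12\|f-m_i\|_n^2+2\epsilon$ for $f\in\{\hat f,f^*\}$. Using (5) again, and then (4), we obtain $e_i(U_i)\le C(\epsilon+u_i)$.

For the nodes that are not regular, use $\phi_i\le M$. We conclude that there are $C_0\ge2$ and numbers $v_i\ge0$ with
$$\phi_i(U_i)\le(C_0-1)\epsilon+v_i\quad\text{for all }i,\qquad\sum_iv_i\le Cr .$$

**Step 4: all entries.** Let $U=U_i\cup U_j$, so that $|U|\le4k$. We have $\Sigma_{UU}^{-1}\preceq(\Sigma^0_{UU})^{-1}\preceq S_{UU}$. Thus $S_{UU}-\Sigma_{UU}^{-1}$ is positive semidefinite, and its $(i,j)$ entry is at most $(\phi_i(U_i)+\phi_j(U_j))/2$ in absolute value.

The set $U$ is independent of the second half of the sample. Apply (F3) with $V=\{i,j\}$, then (F2), and use $\Sigma_{UU}^{-1}\preceq MI$. With probability at least $1-p^{-2}/2$, every $\widehat\Omega_{ij}$ is within $C(|U|/n+\sqrt{(\log p)/n})\le\epsilon$ of $(\Sigma_{UU}^{-1})_{ij}$. Hence
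$$|\widehat\Omega_{ij}-S_{ij}|\le C_0\epsilon+v_{ij},\qquad v_{ij}=(v_i+v_j)/2 .\tag{7}$$

**Step 5: sparsification.** The support $J^*$ of $S$ is feasible in line 4 of Algorithm 2. The sum of $v_{ij}$ over any feasible set is at most $D\sum_iv_i$. Optimality of $J$ and (7) give
$$\sum_{J^*\setminus J}\omega_{ij}\le\sum_{J\setminus J^*}\omega_{ij}\le D\sum_iv_i .$$
On $J$, the error of $H^J$ is bounded by (7). On $J^*\setminus J$, it is $|S_{ij}|\le2C_0\epsilon+\omega_{ij}+v_{ij}$. Elsewhere it is zero. So $|H^J-S|_{2C_0\epsilon}\le3D\sum_iv_i\le Cr$, and by convexity the same bound holds for $H$. ∎

### B.4 Proof of Theorem 3.5

**Step 1: regression on the true parents.** The matrix $H-S$ has at most $3D$ nonzero entries per row, so it has type $(3D\delta,\rho)$. By Lemma A.2,
$$E:=\check\Sigma-\Sigma^0=E_1+E_2,\qquad\|E_1\|_2\le C\delta,\quad\|E_2\|_*\le C\rho .$$
Lemma A.1 and (1) give $|\log\det\check\Sigma-\sum_i\log\sigma_i^2|\le C(p\delta+\rho)$. Since $\eta\le\delta$ and $\hat\sigma^2\in[1/M,M]$,
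$$|\hat\sigma^{-2}-\sigma_i^{-2}|\le C(\delta+\rho/p)\quad\text{for all }i.\tag{8}$$

Let $B_i^\circ$ be the regression of $i$ on $P=\mathrm{pa}(i)$ under $\check\Sigma$, and let $K_i=P\cup\{i\}$. On $P$ we have $B_i^\circ-B_i=(A_iE)_P\check\Sigma_{PP}^{-1}$. So $\|B_i^\circ-B_i\|_2\le M^2\|E_{K_iK_i}\|_2$.

Each node lies in at most $d+1$ of the sets $K_i$. For unit vectors $u,v$, the Cauchy–Schwarz inequality therefore gives $\sum_i\|u_{K_i}\|_2\|v_{K_i}\|_2\le d+1$. Applying this to the singular vectors of $E_2$, we get numbers $a_i\ge0$ with
$$\|B_i^\circ-B_i\|_2\le C\delta+a_i,\qquad\sum_ia_i\le C\rho .\tag{9}$$
This proves the second claim of the theorem, since $\widehat B_i=B_i^\circ$ for $i\notin W$.

**Step 2: a reference model with exactly equal variances.** Let $\kappa=\min\{\beta/4,1/(2dM)\}$ and $F=\{i:\|B_i^\circ-B_i\|_2>\kappa\}$. If $c$ is small, (9) gives $|F|\le C\rho$. Set $\widetilde B_i=B_i^\circ$ for $i\notin F$ and $\widetilde B_i=B_i$ for $i\in F$.

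The matrix $\widetilde B$ has graph $G$, its edge weights are at least $3\beta/4$ in absolute value, and $\|\widetilde B-B\|_2\le d\kappa\le1/(2M)$. Hence
$$\widetilde S=\hat\sigma^{-2}(I-\widetilde B)^\top(I-\widetilde B)\in\mathcal P_{4M^3}.$$
The difference $\widetilde S-S$ is a sum of $p$ terms, one for each row of $B$. By (8) and (9), the $i$th term is supported on $K_i\times K_i$ and has entries of size at most $C(\delta+\rho/p+a_i)$. Each position receives at most $d+1$ terms, so $|\widetilde S-S|_{C\delta}\le C\rho$. For a suitable $C_1$ and $\lambda=C_1\delta$, it follows that
$$|\widetilde S-H|_\lambda\le C\rho .\tag{10}$$

**Step 3: contraction.** Let $W$ and $W'$ be the sets of wrong nodes before and after a round. Let $\widehat S=\hat\sigma^{-2}(I-\widehat B)^\top(I-\widehat B)$ at the start of that round. The rows of $\widehat B$ and $\widetilde B$ agree outside $W\cup F$, and each has at most $d$ nonzero entries. So $\widehat S$ and $\widetilde S$ differ in at most $2D(|W|+|F|)$ positions. Write
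$$H'-\widetilde S=\big[\mathrm{clip}_\lambda(\widehat S-H)-\mathrm{clip}_\lambda(\widetilde S-H)\big]+\big[\mathrm{clip}_\lambda(\widetilde S-H)-(\widetilde S-H)\big].$$
The first bracket vanishes outside those positions and has entries of size at most $2\lambda$. The second is controlled by (10). Therefore
$$\|H'-\widetilde S\|_*\le\|H'-\widetilde S\|_1\le C(\delta|W|+\rho).$$

Apply Theorem 3.2 to the reference model, with $4M^3$ in place of $M$. Every $i\in W'$ has $\|\bar B_i-\widetilde B_i\|_2\ge\beta/4$, since otherwise thresholding returns $\mathrm{pa}(i)$. This bounds the size of every antichain in $W'$. Using Dilworth's theorem and $|W|\le h\,w(W)$, we obtain
$$w(W')\le C_2\big(\delta h\,w(W)+\rho+p/\sqrt T\big),$$
where $C_2$ does not depend on $c$ or $T$.

Take $c\le1/(2C_2)$. By the choice of $T$,
$$w(W')\le\tfrac12w(W)+C_2\rho+\tfrac18 .$$
Initially $w(W)\le p$, so the final set satisfies $w(W)\le2C_2\rho+1/2$. Since $w(W)$ is an integer, $w(W)\le4C_2\rho$. ∎

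### B.5 Proof of Theorem 3.6

Apply Theorem 3.5 on the event of Theorem 3.4, with $\delta=2C_0\epsilon$ and $\rho=Cr$, after decreasing $c$. Each of the at most $h\,w(W)$ wrong nodes accounts for at most $2d$ wrong edges.

By (F4), line 1 of Algorithm 2 makes $O(r\log(2r+2))$ exchanges. Line 4 is a bipartite $b$-matching problem, which is solvable in polynomial time. Algorithm 3 performs $O(p^2\log p)$ Cholesky factorizations. The remaining steps are polynomially many regressions and eigendecompositions. ∎

### B.6 Proof of Theorem 3.8

**Step 1: the null set.** Fix an ordering $\pi$ and a symmetric set $J\subseteq[p]^2$. Let $B$ range over the weights on $G$, and let $E$ range over the symmetric matrices supported on $J$. On the open set where $\sigma>0$ and $\sigma^{-2}A^\top A+E\succ0$, define the smooth map
$$\Psi(B,\sigma,s,E)=y^\pi\big((\sigma^{-2}A^\top A+E)^{-1}\big)-s\mathbf 1 .$$
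It has $q\le|J|+2$ arguments other than $B$.

Consider a zero of $\Psi$ at which $\partial\Psi/\partial B$ has rank greater than $q$. Near it, all zeros lie in a submanifold of codimension $q+1$. That submanifold has dimension less than the number of edges of $G$, so its projection to the space of weights is null. Countably many neighborhoods cover all such zeros, and there are finitely many pairs $(\pi,J)$. We exclude the union of these null sets.

**Step 2: few nodes precede a parent.** Mark the second model with primes, and let $\pi$ be a topological ordering of its graph. The matrix $E=S'-S=L-L'$ has rank at most $2r$ and at most $2D$ nonzero entries per row. Its row space is spanned by at most $2r$ rows, so it has at most $4rD$ nonzero columns. Its support $J$ therefore has size at most $8rD^2$. The point $(B,\sigma,\log\sigma'^2,E)$ is a zero of $\Psi$, so $\partial\Psi/\partial B$ has rank at most $Cr$ there.

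Differentiate in the direction that scales row $k$ of $B$. The precision matrix changes at the rate $-\sigma^{-2}(A_k^\top B_k+B_k^\top A_k)$. Formula (2), with $R=A'/\sigma'$, gives
$$\dot y_i^\pi=2(\sigma'/\sigma)^2Z_{ki},\qquad Z=(AA'^{-1})\circ(BA'^{-1}).$$
Thus $Z$ has rank at most $Cr$. By (F1), $\|Z\|_2\le C$. Hence $\|Z\|_F^2\le Cr$.

Suppose that $k$ precedes one of its $G$-parents in $\pi$, and let $l$ be its last parent in $\pi$. Column $l$ of $A'^{-1}$ equals one at $l$ and vanishes at all earlier nodes. So $(BA'^{-1})_{kl}=B_{kl}$ and $(AA'^{-1})_{kl}=-B_{kl}$, which gives $|Z_{kl}|\ge\beta^2$. There are therefore at most $Cr$ such nodes $k$.

**Step 3: the other nodes.** Let $k$ follow all its $G$-parents in $\pi$. For $x\sim N(0,S'^{-1})$, the variable $A_k'x$ is orthogonal to $(B_k'-B_k)x$, and their sum is $A_kx$. Hence
$$M^{-1}\|B_k'-B_k\|_2^2\le(AS'^{-1}A^\top)_{kk}-\sigma'^2=\sigma^2-\sigma'^2+\big(A(S'^{-1}-S^{-1})A^\top\big)_{kk}.$$
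We have $\|S'^{-1}-S^{-1}\|_*\le M^2\|E\|_*\le Cr$. Lemma A.1 and (1) then give $p|\sigma^2-\sigma'^2|\le Cr$. So the sum of $\|B_k'-B_k\|_2^2$ over these nodes is at most $Cr$. Each node whose two parent sets differ contributes at least $\beta^2$. ∎

### B.7 Proof of Theorem 4.1

We pad every construction with isolated nodes of unit variance. Suppose that two models have the same observed distribution and different parent sets at each node of a set $V$. Every output is then wrong on at least half of $V$ for one of the two models. So, for one of them, this happens with probability at least $1/2$.

**Part (i).** Take $r$ disjoint directed paths with $h$ nodes each, weights $1/2$ and unit noise variances. Give each path its own confounder, acting on its first node with loading $1/\sqrt3$. The covariance on each path is $\frac43\,2^{-|i-j|}$, which is invariant under reversal. The mirrored model therefore has the same distribution and different parent sets at all $rh$ nodes. Both models have $\|B\|_2\le1/2$, so $S\in\mathcal P_4$. Their weight matrices are at squared Frobenius distance $r(h-1)/2$.

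**Part (ii).** Put
$$b=\tfrac1{10},\qquad\alpha=\frac b{\sqrt{1-b^2}},\qquad\gamma^2=1-(1-b^2)^2,\qquad\theta=-\frac{\log(1-b^2)}\ell\le\frac1{99\ell}.$$
We compare models through the quadratic form $x^\top Sx=\sum_i\sigma_i^{-2}(x_i-B_ix)^2$. Noise variances equal one unless stated otherwise. There are three building blocks.

*Junctions.* A junction has a stem $o$ and two prongs $u,v$, and it has two states.

- When *merging*, it has edges $u\to o$ and $v\to o$, with weights $\alpha$ and $b$.
- When *splitting*, it has edges $o\to u$, $o\to v$ and $u\to v$, with weights $\alpha(1-b^2)$, $b$ and $-\alpha b$.

Expanding both sides verifies that
$$\begin{aligned}&(x_o-\alpha x_u-bx_v)^2+\big[x_u^2+x_v^2+\gamma^2x_o^2\big]\\&\qquad=\big(x_u-\alpha(1-b^2)x_o\big)^2+(x_v-bx_o+\alpha bx_u)^2+\big[b^2x_u^2+b^2x_v^2+x_o^2\big].\end{aligned}\tag{11}$$

*Segments.* A segment is a path with nodes $0,\dots,\ell+1$, where $0$ is a prong and $\ell+1$ is a stem. Let $d_0=1$ and $d_j=e^\theta$ for $1\le j\le\ell$. For $0\le j\le\ell$, let
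$$t_j=1-(1-b^2)e^{-j\theta},\qquad s_j=\sqrt{d_jt_j}.$$
When splitting, the segment has edges $j\to j+1$ with weights $s_j$. When merging, it has edges $j+1\to j$ with weights $s_j/d_j$, and node $j$ has noise variance $1/d_j$. We have $s_0=b$, $t_\ell=\gamma^2$, and $1+s_j^2=d_j+t_{j-1}$ for $1\le j\le\ell$. Hence
$$\sum_{j=0}^\ell d_j\Big(x_j-\frac{s_j}{d_j}x_{j+1}\Big)^2-\big[x_0^2+\gamma^2x_{\ell+1}^2\big]=\sum_{j=0}^\ell(x_{j+1}-s_jx_j)^2-\big[b^2x_0^2+x_{\ell+1}^2\big].\tag{12}$$

*Bridges.* A bridge is a path $u\to a\to u'$ between two prongs, with both weights equal to $b$. The form
$$(x_a-bx_u)^2+(x_{u'}-bx_a)^2-\big[b^2x_u^2+x_{u'}^2\big]\tag{13}$$
is symmetric in $u$ and $u'$.

Build a complete binary tree with $m$ levels of junctions. Join each prong above the last level to the stem of a child junction by a segment. Take a left and a right copy of this tree, with root stems $o_L$ and $o_R$, and join their $2^m$ corresponding free prongs by bridges.

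In the first model, the left tree splits, the bridges point to the right, and the right tree merges. One confounder acts on the source $o_L$ with loading $\gamma/\sqrt{1-\gamma^2}$. The second model is the mirror image of the first.

Let $\mathcal Q(x)$ be the sum of the forms (11)–(13) over all blocks. It is the same for both models. In the first model, all bracketed terms cancel except $x_{o_L}^2$ and $\gamma^2x_{o_R}^2$. The former is the source's own term in $x^\top Sx$. Hence $x^\top Sx=\mathcal Q(x)-\gamma^2x_{o_R}^2$. The confounder raises the variance of the source to $1/(1-\gamma^2)$, so
$$x^\top\Sigma^{-1}x=\mathcal Q(x)-\gamma^2x_{o_R}^2-\gamma^2x_{o_L}^2 .$$
By symmetry, the second model has the same observed distribution.

All weights lie between $0.01$ and $0.15$ in absolute value, and all in-degrees and out-degrees are at most two. So $\|B\|_2\le0.3$ and $S\in\mathcal P_4$. The variance ratio is at most $e^\theta\le e^{1/\ell}$. The number of nodes is
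$$6(2^m-1)+2\ell(2^m-2)+2^m\le9\ell2^m,$$
and the depth is at most $5m+1+2(m-1)\ell\le7m\ell$. Every node of the network has different parent sets in the two models. The $2^m$ bridge midpoints form an antichain in both graphs. Taking them as $V$ proves (ii).

**Part (iii).** In each of the two models, keep the weights and loadings and reset every noise variance to one. This changes at most $\ell2^m$ variances and gives a model in $\mathcal M(1,h,0)$. Each change contributes $\frac12(e^{-\theta}-1+\theta)\le\theta^2/4$ to the Kullback–Leibler divergence between the joint laws of $(x,z)$.

For $n\le\ell/2^m$ samples, the divergence is therefore at most $n\ell2^m\theta^2/4\le1/(4\cdot99^2)$. By Pinsker's inequality, the probability of any event changes by less than $0.01$. The graphs are unchanged, so (iii) follows from (ii). ∎
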